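# Training Against a Feature-Deleting Adversary Can Take Nearly Quadratically Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear classifier with $n$ features ordinarily stops overfitting after $O(n)$ examples. We ask whether this remains true in the model of Dekel, Shamir and Xiao, where each feature has a value and an adversary deletes features of bounded total value. We show that it does not. The VC dimension of the robust loss can be $n^{2-o(1)}$, even when the values are almost equal, and the exponent 2 is optimal. With $B$-bit values the worst case is $nB^{1-o(1)}$, up to logarithmic factors in $n$, for all $B\le n$. We also give a distribution that has a perfect robust classifier, but on which every optimal solution of the exact linear program has risk at least $1/4$ after $n^{2-o(1)}$ examples. In contrast, the value of the polynomial-size relaxation is a reliable bound on the risk after $O(n\log n)$ examples, without any regularization. Our lower bounds hide a locally decodable code in the weights of the classifier and make the adversary decode it.

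**Keywords** deleted features · VC dimension · overfitting · locally decodable codes

## 1 Introduction

A classifier is often deployed in conditions where some of its inputs are lost. A spammer avoids incriminating words, and a saboteur disables sensors. Some inputs are harder to remove than others, so [9] assigns a value to each feature and gives the adversary a budget. The classifier is trained by simulating this adversary on the training set. An exact simulation leads to a linear program (LP) of exponential size, which [9] replaces, for the sake of efficiency, with a relaxation of polynomial size.

The generalization bound in [9] has a complexity term of roughly $n\log(C/\text{margin})$, where $C$ bounds the weights. For ordinary linear classifiers such a logarithm would be an artifact of the proof, because their VC dimension is $n+1$ however small the margin is. Is it an artifact here too? The classifier has the same $n+1$ parameters, and the adversary can do nothing but replace coordinates with zeros.

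In this paper, we show that the logarithm is essentially necessary, and that it remains so until the complexity term reaches $n^2$. The cause is the feature values. With equal values the adversary sorts the features, and the VC dimension is $O(n\log n)$. With unequal values it solves a knapsack problem, and an exponentially small departure from equality can raise the VC dimension to $n^{2-o(1)}$.

A large VC dimension only says that some classifier overfits. We prove that the exact LP can be forced to choose such a classifier, however it breaks ties. The relaxed LP cannot overfit in this way, so the relaxation has a statistical benefit as well as a computational one.

After reviewing related work, we state our lower bounds in Sec. 2 and derive them from one lemma. Sec. 3 proves that lemma. Sec. 4 gives the upper bounds, and Sec. 5 discusses what remains open.

### 1.1 Related Work

Feature deletion with uniform values was studied in [14], and general values were introduced in [9]. Against additive perturbations from a norm ball, the robust VC dimension of linear classifiers stays at $n+1$ [8]. For specially designed hypothesis classes it can be arbitrarily larger than the ordinary VC dimension [8, 18]. With finitely many perturbations per instance, the overhead is at most about the logarithm of their number [1, 5], which suggests an upper bound of order $n^2$ in our setting. A bound of this kind for sparse attacks appears in [10]. We know of no earlier lower bound of the form $n^{1+\Omega(1)}$ for feature deletion.

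Recently, [15] and [17] showed that voting over many robustly trained classifiers achieves sample complexity linear in the ordinary VC dimension, against any adversary. Our lower bounds therefore cannot extend to all learning algorithms. They show that in this model, minimizing the exact robust hinge-loss can require nearly the square of the optimal number of examples.

We borrow several ideas. Storing labels in the digits of a real parameter is the bit-extraction method for neural networks [3, 2]. Exponentially many breakpoints in parametric integer programs appear in [7], and merging many equations into one knapsack constraint goes back at least to [16]. Our code is a variant of matching vector codes [12, 11] and, like a construction in [11], uses Behrend's lattice points on a sphere [4]. We obtain nearly linear length by decoding along the subgroup generated by the digits of such a point. Finally, convex objectives whose minimizers memorize the sample appear in [21, 13, 6]. There the loss is designed freely, and overfitting lasts for at most linearly many examples in the dimension. Here the loss is prescribed.

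## 2 The Exact Linear Program

We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$, and $[\![\cdot]\!]$ denotes an indicator. The losses in our exponents are powers of
$$E(n)=\exp\big((\ln n)^{2/3}(\ln\ln n)^{1/3}\big)=n^{o(1)} .$$

### 2.1 Two Lower Bounds

Feature $j\in[n]$ has a value $v_j>0$, and $V(J)=\sum_{j\in J}v_j$. The adversary has a budget $N<V([n])$, and we set $P=V([n])-N$. A set $J$ of surviving features is *admissible* if $V(J)\ge P$. The *robust margin* and the *hinge-loss* of a classifier $(\mathbf w,b)$ on an example $(\mathbf x,y)$ are
$$\rho=\min_{J}\;y\Big(b+\sum_{j\in J}w_jx_j\Big),\qquad 
\xi=\Big[\max_J\;\frac{V(J)}P-y\Big(b+\sum_{j\in J}w_jx_j\Big)\Big]_+ ,$$
where $J$ ranges over the admissible sets. A mistake is the event $\rho\le0$, and it implies $\xi\ge1$. The risk $\mathcal R(\mathbf w,b)$ is the probability of a mistake. The *robust VC dimension* is the largest number of examples on which linear classifiers realize every pattern of mistakes.

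Given $m$ i.i.d. examples, the exact LP [9, Eq. (3)] is
$$\min_{\mathbf w,b}\ \frac1m\sum_{i=1}^m\xi(\mathbf w,b;\mathbf x_i,y_i)\quad\text{s.t.}\quad\|\mathbf w\|_\infty\le C .\tag{1}$$
In the following theorems, $c$ is an absolute constant.

**Theorem 1** *Let $B$ be a sufficiently large integer and let $n\ge B$. There exist integer values $v_j\in[2^B]$ with $\max_jv_j/\min_jv_j\le1+2^{-B/60}$, a budget $N\le\frac23V([n])$, and a set of at least $nB/E(B)^c$ examples with the following property. For every subset of these examples, some classifier with $b=0$ and $\|\mathbf w\|_\infty\le2^B$ has $\rho\ge1$ on the subset and $\rho\le-1$ on its complement. The entries of the instances are multiples of $2^{-B}$ in $[0,1]$.*

Taking $B=n$ gives robust VC dimension $n^{2-o(1)}$.

**Theorem 2** *For every sufficiently large $n$ and every $\epsilon\in(0,1)$, there exist values, a budget, a parameter $C$, and a distribution on $[-1,1]^n\times\{\pm1\}$ such that:*

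*(a) Some classifier with $\|\mathbf w\|_\infty\le C$ has hinge-loss at most $\epsilon$ on every example in the support, and hence has zero risk.*

*(b) If $36n\ln n\le m\le n^2/E(n)^c$, then with probability at least $1-1/n$ the value of Eq. (1) is at most $\epsilon$, and every optimal solution has risk at least $1/4$.*

### 2.2 Programming the Adversary

Both proofs make the adversary guess a fraction that is stored in the classifier. Fix integers $h,k\ge2$ and let $a_l=h^{2(l-1)}$ for $l\in[h]$. A *guess* is a pair of integers $(\nu,U)$ of the form
$$U=\sum_{l=1}^hU_la_l,\qquad \nu,U_1,\dots,U_h\in\{0,\dots,h-1\}.$$
The classifier will be described by a triple $(\kappa,\mathbf u,\mathbf r)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$. For $g\in[k]$, $l\in[h]$ and a parameter $\eta\in[0,1]$, define
$$Q_g(\nu,U)=\nu^2r_g-2\nu Uu_g+U^2\kappa ,$$
$$f_{g,l}(\nu,U)=\kappa-\eta\,Q_g(1,a_l)+2h^2Q_g(\nu,U)-2\kappa[\![\nu\ge1\text{ and }U_l=0]\!].\tag{2}$$
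For each guess, these expressions are linear in the triple. Let $f^\star_{g,l}$ be the minimum of $f_{g,l}$ over all guesses. We call a triple *bounded* if $\kappa=1$, $\|\mathbf u\|_\infty\le2^k$ and $\|\mathbf r\|_\infty\le4^k$.

Our key lemma says that a feature-deleting adversary can perform this minimization with barely more than $k$ features.

**Lemma 1** *There is a constant $c_0$ such that for every sufficiently large $p$ there exist:*

- *integers $h,k$ with $p/E(p)^{c_0}\le h\le k\le p$ and $h^{2h}\le2^k$;*
- *integer values $v_0,\dots,v_{6p}$ with $|v_j-2^{14p}|\le2^{12p+1}$, and a budget $0<N\le\frac23\sum_jv_j$;*
- *a linear map $(\kappa,\mathbf u,\mathbf r)\mapsto\mathbf W\in\mathbb R^{6p+1}$ with $W_0=-\kappa$;*
- *for each $\eta\in[0,1]$, instances $\mathbf x^{g,l}\in[0,X]^{6p+1}$, where $X=2^{50p}$.*

*For every $g,l$, the score $\sigma(D)=\sum_{j\notin D}W_jx^{g,l}_j$ left after deleting $D$ satisfies the following.*

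*(a) For every guess there is a set $D$ with $V(D)=N$ such that $\sigma(D)=f_{g,l}(\nu,U)$ for all triples.*

*(b) If the triple is bounded, then $\|\mathbf W\|_\infty=1$, and every $D$ with $V(D)\le N$ satisfies $\sigma(D)\ge f^\star_{g,l}+2[\![V(D)<N]\!]$.*

The proof is given in Sec. 3. We call these $6p+1$ features a *block*. Suppose that we add further features, keep the budget $N$, and pad $\mathbf x^{g,l}$ with zeros. If $b=0$ and the weights on the block come from a bounded triple, then on the example $(\mathbf x^{g,l},+1)$ we have
$$\rho=f^\star_{g,l}\qquad\text{and}\qquad\xi=[1-f^\star_{g,l}]_+ .\tag{3}$$
Indeed, if the whole budget is spent in the block, then $V(J)/P=1$ and the least attainable score is $f^\star_{g,l}$. Otherwise $V(J)/P\le3$ and the score is at least $f^\star_{g,l}+2$.

**Lemma 2** *Let $(\nu',U')$ be a guess with $\nu'\ge1$. If $\kappa=1$, $u_g=U'/\nu'$ and $r_g=u_g^2$, then*
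$$f^\star_{g,l}=1-\eta(u_g-a_l)^2-2[\![U'_l=0]\!].$$

*Proof* We have $Q_g(\nu,U)=(\nu U'-\nu'U)^2/\nu'^2$, so the guess $(\nu',U')$ attains the stated value. Consider any other guess. If $Q_g(\nu,U)>0$ then $Q_g(\nu,U)\ge1/h^2$, and the last two terms of Eq. (2) have a non-negative sum. The same is true if $\nu=0$. In the remaining case, $\nu\ge1$ and $\nu U'=\nu'U$. The base-$h^2$ digits of the two sides are $\nu U'_l$ and $\nu'U_l$, so $U_l=0$ if and only if $U'_l=0$. □

### 2.3 Shattering

*Proof of Theorem 1* Apply Lemma 1 with $p=\lfloor B/60\rfloor$ and $\eta=0$. Form $\lfloor n/(6p+1)\rfloor$ disjoint blocks, and give each leftover feature the value $2^{14p}$ and weight zero. These values satisfy the stated bounds. Each block contributes its $kh$ instances, padded with zeros and labeled $+1$. The number of examples is at least
$$\frac n{14p}\cdot\frac{p^2}{E(p)^{2c_0}}\ \ge\ \frac{nB}{E(B)^c}.$$

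Given a subset of the examples, we set the weights in each block separately. Let $u_g$ be the sum of $a_l$ over those $l$ for which $\mathbf x^{g,l}$ is in the subset, and let $r_g=u_g^2$ and $\kappa=1$. This triple is bounded. By Eq. (3) and Lemma 2 with $\nu'=1$, the robust margin is $1$ on the subset and $-1$ on its complement.

Finally, divide the instances by $X$ and multiply the weights by $2X\le2^B$, so that the margins become $\pm2$. Rounding the instances down to multiples of $2^{-B}$ changes each score by at most $(6p+1)\,2X\,2^{-B}\le1$. □

This answers the question in the introduction. Take the uniform distribution on these examples, and any sample whose size is at most half their number. Apply Thm. 1 to the set of sampled examples and multiply the weights by 3. The resulting classifier has zero empirical hinge-loss and risk at least $1/2$, with $C=3\cdot2^B$. At unit margin, the complexity term of [9, Thm. 2] is $\sum_j\ln\max\{4PC/v_j,1\}$, which is $O(nB)$ when $B\ge\log n$. For $\log n\le B\le n$, this term therefore cannot be improved by more than a factor of $B^{o(1)}$.

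### 2.4 Every Optimal Solution Overfits

When $\eta>0$, the hinge-loss contains a small squared loss, which pulls $u_g$ toward the average of the sampled numbers $a_l$. This average determines which examples were sampled, and the adversary uses it to defeat all the others. We add auxiliary examples that keep the weights in the range of $\mathbf W$.

*Proof of Theorem 2* We work with $C=1$ and unrestricted instances. Dividing the instances by their largest absolute entry, and multiplying $C$ by the same number, then gives the stated form.

Apply Lemma 1 with $p=\lfloor(n-2)/6\rfloor$ and $\eta=\epsilon4^{-k}$. We use one block, a decoy feature $*$ of value $N$, and at most five features of value 1 that are zero in every instance.

For any $\mathbf w$, set $\kappa=-w_0$ and decompose its restriction to the block as
$$\mathbf w_{\rm block}=\mathbf W(\kappa,\mathbf u,\mathbf r)+\mathbf e ,$$
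where $\mathbf e$ is the component of $\mathbf w_{\rm block}-\mathbf W(\kappa,\mathbf 0,\mathbf 0)$ orthogonal to the subspace $\mathbf W(0,\cdot,\cdot)$. Thus $\mathbf e$ is linear in $\mathbf w_{\rm block}$ and vanishes on the range of $\mathbf W$. Every feasible $\mathbf w$ has $\kappa\le1$.

Let $\Lambda=n^3X+1$. Consider the linear forms $\phi=0$ and $\phi=\pm\Lambda e_j$ for $0\le j\le6p$, and let $Z$ exceed the largest $\ell_1$ norm of their coefficient vectors by 4. For each form, define an example $(\mathbf x_\phi,-1)$ by the identity
$$-\langle\mathbf w,\mathbf x_\phi\rangle=\kappa-\phi(\mathbf w)+Zw_* .$$
By deleting the decoy, the adversary forces every feasible classifier to suffer
$$\xi\ \ge\ [1+b-\kappa+\phi(\mathbf w)]_+\ \ge\ [b+\phi(\mathbf w)]_+\tag{4}$$
on this example. We call the example with $\phi=0$ the *anchor*, and the others *pins*. Our distribution gives mass $1/2$ to the anchor, spreads mass $1/6$ uniformly over the pins, and spreads mass $1/3$ uniformly over the *main* examples $(\mathbf x^{g,l},+1)$.

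Call a feasible classifier *canonical* if $b=0$, $w_*=1$, and $\mathbf w_{\rm block}$ is the image of a bounded triple. Such a classifier has zero loss on the anchor and on the pins. Deleting the decoy exhausts the budget and leaves a score of 1, while keeping it leaves a score of at least 3.

For claim (a), take the canonical classifier with $\mathbf u=\mathbf 0$ and $\mathbf r=(1,\dots,1)$. Then $Q_g(\nu,U)=\nu^2+U^2$, so the guess $(0,0)$ is optimal. By Eq. (3), the loss on a main example is $\eta(1+a_l^2)\le\epsilon$.

We turn to claim (b). Suppose the sample contains $m_0$ anchors and $m_1$ main examples, of which $\nu_g$ have first index $g$. For a suitable $c$ we have $m\le3kh/8$, so $\mathbb E\,\nu_g\le h/8$. We assume that every pin is sampled, that $1\le\nu_g\le h/4$ for all $g$, and that $m_0\ge m_1$. By the union, Chernoff and Hoeffding bounds, this fails with probability at most
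$$2ne^{-m/(12n)}+ke^{-m/(3k)}+ke^{-h/24}+e^{-m/72}\ \le\ 1/n .$$

Let $I_g$ be the multiset of second indices of the sampled main examples with first index $g$, and let $U^g=\sum_{l\in I_g}a_l$. Then $(\nu_g,U^g)$ is a guess, and $U^g_l$ is the multiplicity of $l$ in $I_g$. Define
$$\Delta=\eta\sum_g\sum_{l\in I_g}\big(a_l-U^g/\nu_g\big)^2\ \le\ \epsilon m_1 .$$
By Lemma 2 and Eq. (3), the canonical classifier with $u_g=U^g/\nu_g$ and $r_g=u_g^2$ has total loss $\Delta$. In particular, the value of Eq. (1) is at most $\epsilon$.

Now let $(\mathbf w,b)$ be any feasible classifier, and abbreviate $\bar Q_g=Q_g(\nu_g,U^g)$. Apply Lemma 1(a) to the guesses $(0,0)$ and $(\nu_g,U^g)$. It shows that the loss on a sampled main example is at least
$$1-b-\kappa+\eta Q_g(1,a_l)+2h^2[-\bar Q_g]_+-nX\|\mathbf e\|_\infty .$$
Expanding the definition of $Q_g$ gives
$$\sum_{l\in I_g}Q_g(1,a_l)=\frac{\bar Q_g}{\nu_g}+\kappa\sum_{l\in I_g}\big(a_l-U^g/\nu_g\big)^2 .$$
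Moreover, $\eta\bar Q_g/\nu_g+2h^2\nu_g[-\bar Q_g]_+\ge(\eta/h)|\bar Q_g|$. The main examples therefore contribute a total loss of at least
$$m_1(1-b-\kappa)+\kappa\Delta+\frac\eta h\sum_g|\bar Q_g|-n^3X\|\mathbf e\|_\infty .$$
By Eq. (4), the anchors contribute at least $m_0[b]_+$, and one of the pins contributes at least $b+\Lambda\|\mathbf e\|_\infty$. Since $m_0\ge m_1\ge2$, we have $(1-m_1)b+m_0[b]_+\ge|b|$. The total loss is thus at least
$$\Delta+(m_1-\Delta)(1-\kappa)+|b|+\|\mathbf e\|_\infty+\frac\eta h\sum_g|\bar Q_g| .$$
Every term after the first is non-negative, and $m_1>\Delta$. Hence every optimal solution has $\kappa=1$, $b=0$, $\mathbf e=\mathbf 0$, and $\bar Q_g=0$ for all $g$.

Fix such a solution and a main example that was not sampled, so that $U^g_l=0$. Let $z=Q_g(1,a_l)$. If $z\ge-1$, then $f_{g,l}(\nu_g,U^g)=-1-\eta z\le0$. If $z<-1$, then $f_{g,l}(1,a_l)=1+(2h^2-\eta)z\le0$. In both cases Lemma 1(a) provides a deletion that causes a mistake. At least three quarters of the main examples were not sampled, so the risk is at least $1/4$. □

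## 3 Constructing the Adversary

We now prove Lemma 1. The difficult term in Eq. (2) is $\nu Uu_g$, because the adversary must multiply $u_g$ by a $k$-bit number of its own choice. It could do so by keeping or deleting $k$ suitably scaled copies of $u_g$, but storing these copies for every $g$ would take $k^2$ features. We replace the copies with disjoint recovery sets in a code of length $k^{1+o(1)}$. The code must be linear over the reals, since a classifier can only form real sums.

### 3.1 A Locally Decodable Code over the Reals

**Lemma 3** *Let $t\ge2$ be an integer, and set*
$$\mu=t^2,\qquad k=\mu^{t^3-2t-1},\qquad q=2\mu^{t^2+2t},\qquad L=2\mu^{t^3+2t^2},$$
*so that $kq\le L$. There is a linear map $F:\mathbb R^k\to\mathbb R^L$ with $\|F(\mathbf u)\|_\infty\le\|\mathbf u\|_1$ and the following property. For each $g\in[k]$ there are disjoint sets $R_{g,1},\dots,R_{g,k}\subseteq[L]$ of size at most $q$, and coefficients $\gamma_{g,j}\in[-1,1]$, such that*
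$$u_g=\sum_{j\in R_{g,i}}\gamma_{g,j}F(\mathbf u)_j\qquad\text{for all }i\in[k]\text{ and }\mathbf u\in\mathbb R^k .$$

*Proof* The grid $\{0,\dots,\mu^t-1\}^\mu$ has $\mu^{t^3}$ points, and their squared norms take at most $\mu^{2t+1}$ values. We can therefore choose distinct points $\lambda_1,\dots,\lambda_k$ of equal norm. Let $M=\mu^{t+2}$, let $\omega$ be a primitive complex $M$-th root of unity, and define
$$G(z)=\sum_{g=1}^ku_g\,\omega^{\langle\lambda_g,z\rangle},\qquad z\in\mathbb Z_M^\mu .$$
The vector $F(\mathbf u)$ lists the real and imaginary parts of these $L/2$ numbers.

Expand each coordinate of $\lambda_g$ in base $\mu$, so that $\lambda_g=\sum_{i=0}^{t-1}\mu^i\lambda_{g,i}$ with $\lambda_{g,i}\in\{0,\dots,\mu-1\}^\mu$. Let $H_g$ be the subgroup of $\mathbb Z_M^\mu$ generated by these $t$ digit vectors. It has at most $M^t=q/2$ elements, and hence at least $L/q\ge k$ cosets.

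Let $g'\ne g$. Since the norms are equal, $\langle\lambda_g-\lambda_{g'},\lambda_g\rangle=\frac12\|\lambda_g-\lambda_{g'}\|_2^2\ne0$. Therefore $\langle\lambda_g-\lambda_{g'},\lambda_{g,i}\rangle\neq0$ for some $i$. This integer has absolute value less than $\mu\cdot\mu^t\cdot\mu=M$, so it is also non-zero modulo $M$. The character $z\mapsto\omega^{\langle\lambda_{g'}-\lambda_g,z\rangle}$ is thus non-trivial on $H_g$, and it sums to zero on every coset. It follows that for every coset $S$ of $H_g$,
$$u_g=\frac1{|S|}\sum_{z\in S}\omega^{-\langle\lambda_g,z\rangle}G(z).$$
Taking real parts, and using any $k$ of the cosets, proves the lemma. □

Given $p$, we choose the largest $t$ with $L(\ln L)^3\le p$. We then let $h$ be the largest power of two with $h^{2h}\le2^k$, so that $h\le k$ and $h=\Omega(k/\log k)$. Both $\ln p$ and $\ln k$ equal $2t^3\ln t+O(t^2\ln t)$. Hence $\ln(p/h)=O(t^2\ln t)=O(\ln E(p))$, as Lemma 1 requires.

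### 3.2 From the Code to a Circuit

A *system of size $p$* consists of at most $p$ linear equations with integer coefficients in variables $\mathbf s\in\{0,1\}^p$, such that the two sides of each equation differ by at most 3 everywhere on $\{0,1\}^p$. A system can express copies and constants. It can also express any Boolean circuit, with constant overhead per gate, because
$$s_1+s_2+2s_3-s_4=2$$
has a solution $s_4\in\{0,1\}$ exactly when $s_3$ is the NAND of $s_1$ and $s_2$.

We use two classical facts. Integers of $k$ bits can be multiplied by a circuit of size $O(k\log k\log\log k)$ [19]. For $L'$ a power of two, there is a network of $O(L'\log L')$ two-by-two switches whose settings realize every permutation of $L'$ wires [22].

**Lemma 4** *For large $p$ there exist a system of size $p$, a linear map $(\mathbf u,\mathbf r)\mapsto\boldsymbol\theta\in\mathbb R^p$, and vectors $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^p$ that depend only on $(g,l,\eta)$, such that*
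$$\mathrm{cost}(\mathbf s)=\sum_{i=1}^ps_i(\alpha_i\theta_i+\beta_i\kappa)$$
*has the following properties.*

*(a) For every guess, some solution has cost $f_{g,l}(\nu,U)$ for all triples.*

*(b) If the triple is bounded, every solution has cost at least $f^\star_{g,l}$, and the entries of $\boldsymbol\theta,\boldsymbol\alpha,\boldsymbol\beta$ are at most $A=2^{3p}$ in absolute value.*

*Proof* We describe a circuit. Its inputs are the bits of $\nu,U_1,\dots,U_h$ and the switch settings of a permutation network on $L'\in[L,2L)$ wires. It computes the bits of $\nu^2$, of $U^2$ and of $\nu U$, and the $h$ indicators $[\![\nu\ge1\text{ and }U_l=0]\!]$.

Since $\nu U<h^{2h}\le2^k$, we may write $\nu U=\sum_{i=1}^k2^{i-1}T_i$ with bits $T_i$. The circuit feeds $q$ copies of each $T_i$, padded with zeros, into the network. Call the first $L$ outputs $o_1,\dots,o_L$. For each $g$ we also add a private copy of the bits of $\nu^2$, and two variables fixed to 1. The resulting system has $O(L\log^2L)$ variables and equations. We pad it with unused variables to size $p$.

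We define $\boldsymbol\theta$ by assigning $F(\mathbf u)_j$ to the variable $o_j$, assigning $r_g$ to each bit in the $g$-th copy of $\nu^2$, and assigning $u_g$ and $r_g$ to the two constant variables of index $g$. All other entries are zero.

Fix $g$ and $l$. The sets $R_{g,i}$ are disjoint and have size at most $q$, so some switch setting $\pi_g$ gives $o_j=T_i$ for all $i$ and all $j\in R_{g,i}$. Under this setting, Lemma 3 shows that
$$Y=\sum_{i=1}^k\ \sum_{j\in R_{g,i}}2^{i-1}\gamma_{g,j}F(\mathbf u)_j\,o_j$$
equals $\nu Uu_g$. Let $d$ be the Hamming distance of the actual setting from $\pi_g$, which is an affine function of the switch variables, and let $\Gamma=4h^2Lk4^k$. We choose $\boldsymbol\alpha$ and $\boldsymbol\beta$ so that on solutions of the system,
$$\sum_is_i\alpha_i\theta_i=-\eta r_g+2\eta a_lu_g+2h^2\nu^2r_g-4h^2Y,$$
$$\sum_is_i\beta_i=1-\eta a_l^2+2h^2U^2-2[\![\nu\ge1\text{ and }U_l=0]\!]+\Gamma d .$$
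The coefficients are read off by expanding $\nu^2$ and $U^2$ in binary, with the constant term of the second line placed on a variable fixed to 1.

Under the setting $\pi_g$ the cost is exactly Eq. (2), which proves (a). For a bounded triple, $|Y|\le\frac12Lk4^k$ under every setting. Moving away from $\pi_g$ thus lowers the first line by at most $\Gamma$ and raises the second by at least $\Gamma$, so no solution costs less than $f^\star_{g,l}$. Finally, all entries are at most $p^{O(1)}4^p\le A$ in absolute value. □

### 3.3 From the Circuit to Feature Values

It remains to enforce the whole system with one budget constraint. We arrange that each feature contributes almost exactly its value to the score. The adversary then prefers to spend its entire budget, and it can do so only by solving the system.

*Proof of Lemma 1* For each variable $s_i$ of Lemma 4, introduce six features $(i,1),\dots,(i,6)$, and let $I$ be the set of these $6p$ features. Let $\boldsymbol\tau\in\{0,1\}^I$ indicate which of them survive. Impose the equations of the system on the variables $\tau_{i,1}$, together with
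$$\tau_{i,2}=\tau_{i,1},\qquad\tau_{i,3}=\tau_{i,1},\qquad\tau_{i,j}+\tau_{i,1}=1\quad(j=4,5,6).$$
There are at most $6p$ equations. Their solutions correspond to those of the original system, and each has exactly $3p$ ones.

Multiply the difference between the two sides of the $j$-th equation by $4^{j-1}$ and sum over $j$. This gives an affine function $\Psi(\boldsymbol\tau)=\Psi(\mathbf 0)+\sum_{j\in I}\psi_j\tau_j$ with integer coefficients. Each difference lies in $[-3,3]$, so by considering the first non-zero difference modulo 4 we see that $\Psi$ vanishes only on solutions. Also $|\Psi|<2^{12p}$ on the cube, and hence $|\psi_j|<2^{12p+1}$. Set
$$K=2^{14p},\qquad v_j=K+\psi_j,\qquad P_0=3pK-\Psi(\mathbf 0),\qquad N=V(I)-P_0 .$$
If $J\subseteq I$ has indicator $\boldsymbol\tau$, then
$$V(J)-P_0=K(|J|-3p)+\Psi(\boldsymbol\tau).$$
Since $|\Psi|<K$, this integer is zero exactly when $\boldsymbol\tau$ is a solution. In particular, $N$ is the total value of $3p$ of the features, so $0<N\le\frac23V(I)$. We add feature 0, with value $v_0=K$.

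Let $\zeta=1/(20pKA)$, and define unnormalized weights and instances as follows.

| feature $j$ | $\hat w_j$ | $\hat x_j$ |
|---|---|---|
| $0$ | $-\kappa P_0$ | $1$ |
| $(i,1)$ | $\kappa v_{i,1}+\zeta\theta_i$ | $1+\zeta\alpha_i$ |
| $(i,2)$ | $\kappa v_{i,2}-\zeta\theta_i$ | $1$ |
| $(i,3)$ | $\kappa v_{i,3}$ | $1+(\zeta^2\beta_i-\zeta\alpha_iv_{i,1})/v_{i,3}$ |
| all others | $\kappa v_j$ | $1$ |

Put $\mathbf W=\hat{\mathbf w}/P_0$ and $\mathbf x^{g,l}=P_0\hat{\mathbf x}/\zeta^2$. We have $v_j\in[K/2,2K]$ and $P_0\in[2pK,4pK]$. It follows that $\hat x_j\in[0,2]$, so $0\le x_j^{g,l}\le3200p^32^{48p}\le X$. It also follows that $\|\mathbf W\|_\infty=|W_0|=1$ for a bounded triple.

For $j\in I$, let $\varepsilon_j=\hat w_j\hat x_j-\kappa v_j$. This quantity vanishes on the features $(i,4),(i,5),(i,6)$. On the other three the terms of first order in $\zeta$ cancel, leaving
$$\varepsilon_{i,1}+\varepsilon_{i,2}+\varepsilon_{i,3}=\zeta^2(\alpha_i\theta_i+\beta_i\kappa).\tag{5}$$
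Let $V(D)\le N$ and $J=I\setminus D$, so that $V(J)\ge P_0$. Then
$$\zeta^2\sigma(D)=\kappa\big(V(J)-P_0+P_0[\![0\in D]\!]\big)+\sum_{j\in J}\varepsilon_j .\tag{6}$$

The sets $D\subseteq I$ with $V(D)=N$ correspond exactly to the solutions $\mathbf s$ of the system. For these sets, Eq. (5) and Eq. (6) give $\sigma(D)=\mathrm{cost}(\mathbf s)$. Lemma 4 now proves claim (a), and it proves claim (b) for these sets.

For every other $D$, the coefficient of $\kappa$ in Eq. (6) is a positive integer. For a bounded triple, $\sum_{j\in I}|\varepsilon_j|\le8pKA\zeta=0.4$. Thus $\zeta^2\sigma(D)\ge0.6$, whereas Eq. (6) applied to an optimal guess gives $\zeta^2f^\star_{g,l}\le0.4$. Since $0.2/\zeta^2\ge2$, claim (b) follows. □

## 4 Generalization Bounds

We use two standard facts [20], and assume $n\ge2$. First, $M$ linear forms in $(\mathbf w,b)$ produce at most $(M+1)^{n+1}$ patterns of the indicators $[\![\,\cdot\le0]\!]$. Second, for a class of events of VC dimension $d$, with probability at least $1-\delta$ all empirical frequencies are within $O\big(\sqrt{(d+\ln(1/\delta))/m}\big)$ of their probabilities.

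### 4.1 The Role of Precision

The next theorem shows that Thm. 1 is nearly tight for every $B$, even if only the values, or only the instances, have bounded precision. Claim (a) is the usual counting bound, which we include for completeness.

**Theorem 3** *For every budget, the robust VC dimension is*

*(a) $O(n^2)$ for arbitrary values and instances;*

*(b) $O\big(n(B+\log n)\log n\big)$ if the values are integers in $[2^B]$;*

*(c) $O\big(n(B+\log n)\big)$ if the entries of the instances are multiples of $2^{-B}$ in $[-1,1]$.*

*Proof* Suppose that $m$ examples are shattered. Their mistakes are determined by at most $m2^n$ linear forms, so $2^m\le(m2^n+1)^{n+1}$. This proves (a), and in particular $\log m=O(\log n)$.

For (b), arrange the features at the leaves of a balanced binary tree. For each example, each node, and each integer budget between $0$ and $M=n2^B$, consider the largest amount that the adversary can remove from the score using the features below that node. At a leaf this is $0$ or $[yw_jx_j]_+$. At an internal node it is the maximum, over at most $M+1$ ways of splitting the budget, of a sum of two such quantities at the children.

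On a set of classifiers where all quantities below a given height are linear, at most $mn(M+1)^3$ linear comparisons determine all maximizers at that height. Refining the partition one height at a time, and finally testing the $m$ margins, gives
$$2^m\le\big(mn(M+1)^3+1\big)^{(n+1)(\lceil\log_2n\rceil+2)} ,$$
which proves (b).

For (c), choose for each classifier an optimal surviving set $J_i$ on each example, and define a vector $\boldsymbol\Phi$ by $\Phi_j=\sum_{i:\,j\in J_i}y_ix_{i,j}$. This vector takes at most $(2m2^B+1)^n$ values. Suppose that $(\mathbf w,b)$ shares its vector with another classifier, whose chosen sets are $J'_i$. Then
$$\sum_iy_i\Big(b+\sum_{j\in J_i'}w_jx_{i,j}\Big)=b\sum_iy_i+\langle\mathbf w,\boldsymbol\Phi\rangle=\sum_i\rho(\mathbf w,b;\mathbf x_i,y_i).$$
Each term on the left is at least the corresponding term on the right, so they are all equal. The $m$ margins are therefore given by fixed linear forms on each class of classifiers with a common $\boldsymbol\Phi$. Hence $2^m\le(2m2^B+1)^n(m+1)^{n+1}$, which proves (c). □

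### 4.2 The Relaxed Linear Program

The polynomial-size LP [9, Eq. (4)] minimizes $\frac1m\sum_i\xi_i$ over classifiers with $\|\mathbf w\|_\infty\le C$ and non-negative variables $\xi_i,\lambda_i,\alpha_{i,j}$, subject to
$$P\lambda_i-\sum_j\alpha_{i,j}+y_ib\ge-\xi_i,\qquad y_iw_jx_{i,j}-\frac{v_j}P\ge\lambda_iv_j-\alpha_{i,j}.\tag{7}$$
It needs no assumption on precision.

**Theorem 4** *For any values, budget and distribution, with probability at least $1-\delta$, every feasible point of the relaxed LP, for every $C$, satisfies*
$$\mathcal R(\mathbf w,b)\le\frac1m\sum_{i=1}^m\xi_i+O\Bigg(\sqrt{\frac{n\log n+\ln(1/\delta)}m}\Bigg).$$

*Proof* Define the fractional margin
$$\tilde\rho=\min\Big\{yb+\sum_j\tau_jyw_jx_j\ :\ \boldsymbol\tau\in[0,1]^n,\ \sum_j\tau_jv_j\ge P\Big\}\ \le\ \rho .$$
Multiplying the second constraint of Eq. (7) by $\tau_j$, summing over $j$, and using the first constraint shows that $\tilde\rho\ge1-\xi_i$ on example $i$. The empirical frequency of the event $\tilde\rho\le0$ is therefore at most $\frac1m\sum_i\xi_i$, while its probability is at least the risk.

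An optimal $\boldsymbol\tau$ is found greedily. We keep the features with $yw_jx_j\le0$, and then add the others in increasing order of $yw_jx_j/v_j$, the last one fractionally, until the value reaches $P$. This choice is determined by $n^2$ linear comparisons. If the events $\tilde\rho\le0$ shatter $d$ examples, then $2^d\le(dn^2+1)^{n+1}(d+1)^{n+1}$. Hence $d=O(n\log n)$, and the theorem follows. □

When all values equal 1, we may round $P$ up to an integer without changing the admissible sets. The greedy solution is then integral, so the same argument bounds the robust VC dimension itself by $O(n\log n)$.

## 5 Discussion

We determined the worst-case robust VC dimension of linear classifiers under weighted feature deletion, up to a factor of $n^{o(1)}$, and showed that the exact LP can overfit for nearly that many examples. The relaxed LP avoids this by training against a stronger but simpler adversary. Its value may be much larger than that of the exact LP, but when its value is small, it can be trusted after $O(n\log n)$ examples.

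Our constructions need numbers with many digits. Thm. 3 shows that this is unavoidable: with 8-bit pixels, for instance, $O(n\log n)$ examples suffice whatever the values are. Two questions remain open. We do not know whether the worst-case dimension is exactly of order $n^2$. We also do not know its order for values drawn at random, since our values are chosen to encode a circuit.
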